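# Viscosity explicit rules are universal among Mann methods for demiclosed quasi-nonexpansive mappings in infinite-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the infinite-dimensional real Banach spaces in which the generalized viscosity explicit rule, applied to a proper average of $I$ and $T$, converges strongly to a fixed point for every quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. They are the smooth spaces with a geometric property that we call (P). In every other infinite-dimensional space, no iteration built from prescribed convex combinations does so for all such $T$. In uniformly convex spaces the averaging is unnecessary, the impossibility extends to prescribed affine combinations, and (P) is weak sequential continuity of the duality mapping at zero. If the space is also uniformly smooth, the condition is Opial's property. Thus the rule works in $\ell_p$ for $1<p<\infty$, whereas no method with prescribed affine coefficients works in $L_p[0,1]$ for $1<p<\infty$, $p\ne2$. The convergence theorem also covers countable families under a joint demiclosedness condition.

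**Keywords:** Quasi-nonexpansive mapping; Viscosity explicit rule; Mann method; Opial's property; Strong convergence

## 1 Introduction

Throughout, $E$ is a real Banach space with dual $E^*$ and closed unit ball $B_E$, and $C\subset E$ is nonempty, closed and convex. The *normalized duality mapping* is
$$J(x)=\{g\in E^*:\langle x,g\rangle=\|x\|^2=\|g\|^2\}.$$
The space is *smooth* if $J$ is single-valued. We then write $j$ for $J$, and $j$ is norm-to-weak* continuous. A *contraction* $f:C\to C$ is a mapping with Lipschitz constant $\rho<1$.

A mapping $T:C\to C$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\|Tx-p\|\le\|x-p\|,\qquad x\in C,\ p\in F(T).$$
We say that $I-T$ is *demiclosed at zero* if $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$ imply $v\in F(T)$. Let $\mathcal Q(C)$ be the class of mappings with both properties. They need not be continuous. In a uniformly convex space, $\mathcal Q(C)$ contains every nonexpansive self-mapping of $C$ with a fixed point.

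The methods of Halpern [1] and Moudafi [2] obtain strong convergence by pulling each iterate toward an anchor or toward the value of a contraction. Xu et al. [3] and Ke and Ma [4] combined this device with implicit midpoint rules. The explicit counterpart, for mappings $T_n:C\to C$ and $S_n=(1-\theta_n)I+\theta_nT_n$, is
$$
\begin{cases}
\bar x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(t_nx_n+(1-t_n)\bar x_{n+1}\big),\quad n\ge1.
\end{cases}\tag{1}
$$
Marino, Scardamaglia and Zaccone [5] introduced (1) with $\theta_n=1$ for a single quasi-nonexpansive mapping in a Hilbert space. Closely related theorems are due to Maingé [6] and Aoyama and Kohsaka [7].

Khuangsatung and Sunthrayuth [8] asked whether the rule of [5] extends to Banach spaces and to countable families. They treated strict pseudo-contractions in uniformly convex and $q$-uniformly smooth spaces. There the mappings $S_n$ are nonexpansive, so the implicit path of Reich [9] is available. A quasi-nonexpansive mapping provides no such path, and two of its orbits cannot be compared directly. The class of mappings for which the rule was designed was therefore left untreated. This leaves two questions.

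**Question 1** In exactly which Banach spaces does (1) converge for all $T\in\mathcal Q(C)$?

**Question 2** Where it fails, can other weights, more stages, inertia or longer memory restore convergence?

For infinite-dimensional spaces, Theorem 3.3 answers Question 1 when $\theta_n$ stays away from $0$ and $1$. It also shows that the rule is universal: if any method with prescribed convex weights converges for all $T\in\mathcal Q(E)$, then (1) does. For uniformly convex spaces, Corollary 3.4 admits $\theta_n=1$ and weights of either sign. General coefficient arrays go back to Mann [10], and their residual bounds for nonexpansive mappings are studied in [11, 12]. Here the issue is whether a strongly convergent array exists at all.

The usual convergence proof fixes the expected limit $x^*$ and shows that
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,j(v_n-x^*)\rangle\le0\tag{2}$$
for every bounded approximate fixed point sequence $\{v_n\}$. This statement is false in some of the spaces we must cover (Example 5.1). We prove instead that the viscosity term makes the orbit relatively compact, and identify the limit afterwards. The identification borrows the time rescaling of stochastic approximation [13] and the comparison of integral solutions of accretive equations [14].

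For the converse we define $T$ along the orbit, in the manner of a resisting oracle [15]. A method that forgets its past is defeated by a slow rotation, an idea that goes back to Genel and Lindenstrauss [16]. A method that remembers its past is defeated by the geometry of $E$.

## 2 Preliminaries

**Definition 2.1** The space $E$ has *property (P)* if the following holds. Let $g_k\in E^*$ be unit functionals with $\liminf_k\langle u,g_k\rangle>0$ for some $u\in E$, and let $v_k,v_k'\in B_E$ satisfy $\langle v_k,g_k\rangle\to1$ and $\langle v_k',g_k\rangle\to1$. Then $\|v_k-v_k'\|\to0$, and some subsequence of $\{v_k\}$ converges weakly to a nonzero vector.

We call $J$ *weakly continuous at zero* if $v_k\rightharpoonup0$ and $g_k\in J(v_k)$ imply $g_k\to0$ weak*. The space has *Opial's property* [17] if $\liminf\|v_k\|<\liminf\|v_k+v\|$ whenever $v_k\rightharpoonup0$ and $v\neq0$.

**Lemma 2.2** *Let $E$ have property (P).*

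(i) *$E$ is reflexive and strictly convex, and $J$ is weakly continuous at zero.*

(ii) *If $\|v_k\|=1$, $g_k\in J(v_k)$, $v_k\rightharpoonup v$ and $g_k\rightharpoonup g\ne0$, then $\limsup\|v_k-v\|\le1$ and $\langle v,g\rangle>0$.*

*Proof* (i) Taking $g_k$ constant shows that each unit functional attains its norm at exactly one point of $B_E$. This gives strict convexity and, by James's theorem, reflexivity. If weak continuity at zero failed, then passing to a subsequence and normalizing would give unit vectors $v_k\rightharpoonup0$ and $g_k\in J(v_k)$ with $\inf\langle u,g_k\rangle>0$ for some $u$. This contradicts (P).

(ii) Take $h_k\in J(v_k-v)$. By (i),
$$\|v_k-v\|^2=\langle v_k,h_k\rangle-\langle v,h_k\rangle\le\|v_k-v\|+o(1),$$
which proves the first assertion. If $\langle v,g\rangle\le0$, then $v_k'=(v_k-v)/\max\{1,\|v_k-v\|\}$ satisfies $\langle v_k',g_k\rangle\to1$ and $v_k-v_k'\to v$. Property (P) then gives both $v=0$ and $v\ne0$. □

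The link between $J$ and Opial's property in the next lemma is classical; see Gossez and Lami Dozo [18].

**Lemma 2.3** *A uniformly convex space has (P) if and only if $J$ is weakly continuous at zero. If its norm is uniformly Gâteaux differentiable, both conditions are equivalent to Opial's property.*

*Proof* Suppose that $J$ is weakly continuous at zero, and take sequences as in Definition 2.1. Let $w_k$ be the unit vector with $\langle w_k,g_k\rangle=1$. Uniform convexity gives $v_k-w_k\to0$ and $v_k'-w_k\to0$. No subsequence of $\{w_k\}$ is weakly null, so reflexivity yields (P). The converse is Lemma 2.2(i).

Now let $v_k\rightharpoonup0$. Weak continuity at zero gives $\|v_k+v/2\|^2\ge\|v_k\|^2+o(1)$. If $\|v_k+v\|\le\|v_k\|+o(1)$ along a subsequence, uniform convexity forces $v=0$. This is Opial's property. Conversely, suppose $\langle u,j(v_k)\rangle\ge c>0$ along a subsequence. Uniform Gâteaux differentiability gives $t>0$ with $\|v_k-tu\|^2\le\|v_k\|^2-tc$ along it, so Opial's property fails. □

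**Definition 2.4** A sequence of mappings $T_n:C\to C$ is *admissible* if $\Omega=\bigcap_nF(T_n)\neq\emptyset$, if $\|T_nx-p\|\le\|x-p\|$ for all $n$, $x\in C$ and $p\in\Omega$, and if the following condition holds (cf. [7]):

(Z) whenever $n_k\to\infty$, $v_k\in C$, $v_k\rightharpoonup v$ and $v_k-T_{n_k}v_k\to0$, we have $v\in\Omega$.

A constant sequence $T_n=T\in\mathcal Q(C)$ is admissible. By (Z), $\Omega$ is closed. If $E$ is strictly convex, then $\Omega$ is also convex. Indeed, if $x$ lies between $p,p'\in\Omega$, the balls about $p$ and $p'$ with $x$ on their boundaries meet only at $x$, so $T_nx=x$ for every $n$.

**Lemma 2.5** ([19, 20]) *The following standard facts hold.*

(i) *If $E$ is smooth, then $\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle$.*

(ii) *A Lipschitz curve in a reflexive space is differentiable almost everywhere.*

(iii) *Every infinite-dimensional Banach space contains a normalized basic sequence. If $u\ne0$ and $\{v_l\}$ is normalized and weakly null, then $u,v_{l_1},v_{l_2},\dots$ is basic for some subsequence.*

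We now describe the methods with which (1) will be compared.

**Definition 2.6** An *affine method* consists of real numbers $a_{n,i}$, $0\le i\le n$, with $\sum_ia_{n,i}=1$, and an infinite set $O$ of output indices. For $T:E\to E$ and $u\in E$, it generates
$$y_0=u,\qquad x_n=\sum_{i=0}^na_{n,i}y_i,\qquad y_{n+1}=Tx_n,\qquad n\ge0.\tag{3}$$
It is a *Mann method* if all $a_{n,i}\ge0$, and *regular* if $\lim_na_{n,i}=0$ for every $i$. It is *convergent on $E$* if, for all $T\in\mathcal Q(E)$ and $u\in E$, the sequence $\{x_n\}_{n\in O}$ converges strongly to a point of $F(T)$.

Intermediate stages are listed among the $x_n$ but need not converge. With all anchors and starting points set equal to $u$, the definition covers the Mann, Ishikawa and Halpern iterations, ergodic averages, and inertial and explicit Runge–Kutta schemes with prescribed parameters. Rule (1) with $T_n=T$ and $f\equiv x_1$ is a Mann method.

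**Remark 2.7** To prove that a method is not convergent, we may assume that its rows, padded with zeros, are pairwise distinct. Go through the rows in order. When a row repeats an earlier one, discard it and use the earlier value of $T$ in all later rows.

If only finitely many retained rows represent outputs, one of them is output infinitely often. For $T=(1-\varepsilon)I$ its value tends to $u$ as $\varepsilon\to0$, so the method fails for some such $T$. Otherwise we obtain a method with distinct rows, and its failure implies that of the original method.

Nonnegativity is preserved. So is regularity: by induction, each retained row is repeated only finitely often, so each new column is a finite sum of old columns.

The last lemma turns a finite-stage strategy into a mapping. Fix a method with distinct rows. Let $R$ be a bounded linear projection onto a finite-dimensional subspace $F$, and let $\omega$ be a continuous seminorm such that
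$$\|Rx-p\|+\omega(x)\le\|x-p\|,\qquad x\in E,\ p\in F.\tag{4}$$
The basic example is $F=\{0\}$, $R=0$, $\omega=\|\cdot\|$. We use the following terms.

- A *history of length $N$* is a vector $y=(y_0,\dots,y_N)\in V_0\times\dots\times V_N$, where each $V_i$ is a finite-dimensional subspace on which $\omega\not\equiv0$. It determines $x_0,\dots,x_N$ by the middle formula of (3).
- Its *moves* are the pairs $(x_n,y_{n+1})$, $n<N$. It is *strict* if $\|y_{n+1}-Rx_n\|<\omega(x_n)$ for every move.
- A *linear step* appends $y_{N+1}=Px_N$, where $P$ is linear, $\|Px-Rx\|\le\omega(x)$ for all $x$, and $V_{N+1}$ contains the ranges of $P$ and $R$.

Strict histories form an open subset of the product. Moreover:

(S) *Any extension of a strict history by finitely many linear steps is a limit of strict histories in the same product.*

To see this by induction, let strict histories $y^m$ of length $N$ converge to $y$. Some $a_{N,i}$ is nonzero, so $\omega(x_N)=0$ defines a proper subspace of the product. We may therefore assume $\omega(x_N^m)>0$, and append $Rx_N^m+(1-1/m)(P-R)x_N^m$ to $y^m$. In particular, strict histories of every length exist.

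**Lemma 2.8** *Let $\delta>0$, and let $\{p_k\}\subset F$ have every tail dense in $F$. Let $H_k$ be open subsets of the disjoint union $\bigsqcup_NE^{N+1}$, and let $G_k\subset E\times E$. Assume:*

(R1) *$H_1$ contains a strict history.*

(R2) *Every strict history in $H_k$, of length $N$, extends by linear steps to a history in $H_{k+1}$ of length $N'>N$, with all new moves in $G_k$ and with $\|x_n-p_k\|>\delta$ for some $n\in O\cap[N,N']$.*

(R3) *If $k_i\to\infty$, $(v_i,v_i')\in G_{k_i}$, $v_i\rightharpoonup v$ and $v_i-v_i'\to0$, then $v\in F$.*

*Then the method is not convergent on $E$.*

*Proof* We construct nonempty bounded open sets $U_k\subset V_0\times\dots\times V_{N_k}$ of strict histories in $H_k$. Condition (R1) gives $U_1$. Given $U_k$, extend one of its members by (R2). Since the rows are distinct, each equation $x_m=x_n$ with $m\ne n$ defines a proper subspace. By (S), we can choose $U_{k+1}$ near this extension so that every history in its closure

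- is strict, lies in $H_{k+1}$, and restricts to a member of $U_k$;
- has pairwise distinct points $x_n$;
- has its new moves within $1/k$ of $G_k$;
- satisfies $\|x_n-p_k\|>\delta$ for some $n\in O$ with $n\ge N_k$.

The closures are compact, so there is an infinite sequence $(y_i)$ whose restrictions lie in all the $U_k$. Put $Tx_n=y_{n+1}$, and put $Tx=Rx$ at all other points.

By (4) and strictness, $x_n\notin F$ and $\|Tx_n-p\|<\|x_n-p\|$ for $p\in F$. Hence $T$ is quasi-nonexpansive with $F(T)=F$.

Let $v_i\rightharpoonup v$ and $v_i-Tv_i\to0$. If infinitely many $v_i$ lie outside $\{x_n\}$, their images lie in $F$, so $v\in F$. Otherwise $v_i=x_{n_i}$ eventually, and $n_i\to\infty$ because no $x_n$ is fixed. Then $v\in F$ by (R3). Thus $T\in\mathcal Q(E)$.

Started at $y_0$, the method generates $\{x_n\}$. By the last listed property and the choice of $\{p_k\}$, its outputs converge to no point of $F$. □

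## 3 Main results

**Theorem 3.1** *Let $E$ be smooth with property (P), let $f:C\to C$ be a contraction, and let $\{T_n\}$ be admissible. Let $\alpha_n\in(0,1)$, $\beta_n,t_n\in[0,1]$ and $\theta_n\in(0,1]$ satisfy*

(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,*

*and one of the following conditions:*

(C2) *$0<\liminf\theta_n\le\limsup\theta_n<1$;*

(C3) *$E$ is uniformly convex, $\liminf\theta_n>0$, and $\liminf\beta_n(1-\beta_n)(1-t_n)>0$.*

*Then, for every $x_1\in C$, the sequence (1) converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle(I-f)x^*,j(x^*-p)\rangle\le0,\qquad p\in\Omega.\tag{5}$$

*Proof* Put $z_n=t_nx_n+(1-t_n)\bar x_{n+1}$ and $w_n=S_nz_n$. For $p\in\Omega$,
$$\|w_n-p\|\le\|z_n-p\|\le\|x_n-p\|.$$
Hence $\|x_{n+1}-p\|\le(1-(1-\rho)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|$, and all these sequences are bounded. Choose $M>\sup\|f(x_n)-w_n\|$ and put $\sigma_n=\sum_{i<n}\alpha_i$. Since $\|x_{n+1}-w_n\|\le M\alpha_n$,
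$$\|x_l-p\|\le\|x_n-p\|+M(\sigma_l-\sigma_n),\qquad l\ge n,\ p\in\Omega.\tag{6}$$

For a subsequence $\{n_k\}$ and $\tau\in\mathbb R$, let $n_k(\tau)$ be the least $n$ with $\sigma_n\ge\sigma_{n_k}+\tau$. Then $n_k(0)=n_k$. By (C1), $n_k(\tau)\to\infty$ and $\sigma_{n_k(\tau)}-\sigma_{n_k}\to\tau$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

In Steps 1–3 we show that every subsequence of $\{x_n\}$ has a strong cluster point in $\Omega$. Suppose that $\{x_{n_k}\}$ has none.

*Step 1. Choice of a time and a center.* Let $\Omega_0$ be the intersection of $\Omega$ with the closed linear span of all the $x_n$ and one point of $\Omega$. It is nonempty, closed, convex and separable. Define
$$r_\tau(p)=\lim_{k\to\mathcal U}\|x_{n_k(\tau)}-p\|,\qquad m(\tau)=\min_{p\in\Omega_0}r_\tau(p).$$
The functions $r_\tau$ are convex, 1-Lipschitz and uniformly coercive, so the minimum exists by reflexivity. The function $m$ is bounded, and $m(0)>0$ by assumption. By (6), both $r_\tau(p)-M\tau$, for $p\in\Omega_0$, and $m(\tau)-M\tau$ are nonincreasing in $\tau$.

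Put $\mu=m(0)/2$, $\eta=(1-\rho)\mu/2$, and
$$s=\sup\{\tau\le0:m(\tau)\le\mu-\eta\tau\},\qquad r=\mu-\eta s\ge\mu.$$
The set is nonempty because $m$ is bounded. The monotonicity just noted gives $m(s)\le r$. Therefore $s<0$, and
$$m(\tau)>\mu-\eta\tau,\qquad s<\tau\le0.\tag{7}$$
The limit $r_+=\lim_{\tau\downarrow s}r_\tau$ exists on $\Omega_0$ and satisfies $r\le r_+\le r_s$. Consequently
$$Z=\{y\in\Omega_0:r_+(y)=r\}$$
is nonempty, bounded, closed and convex. Take a dense sequence $\{p_i\}_{i\ge1}$ in $Z$, and fix $p=\sum_i2^{-i}p_i\in Z$.

*Step 2. Choice of indices.* We claim that there are $\nu_i\to\infty$ such that
$$\|x_{\nu_i+1}-p\|-\|x_{\nu_i}-p\|>-\eta\alpha_{\nu_i}\tag{8}$$
and
$$\|x_{\nu_i+e}-y\|\to r_+(y),\qquad y\in\Omega_0,\ e=0,1,2.\tag{9}$$

Given $i$, choose $s<\tau_1<\tau_2<\min\{0,s+1/i\}$. By (7), $r_{\tau_1}(p)+\eta\tau_1>\mu=r_+(p)+\eta s$. So some $\tau_0\in(s,\tau_1)$ satisfies
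$$r_{\tau_1}(p)-r_{\tau_0}(p)>-\eta(\tau_1-\tau_0).$$
Let $D_i$ consist of the first $i$ terms of a fixed dense sequence in $\Omega_0$. For $k$ in a member of $\mathcal U$, the indices $a=n_k(\tau_0)$, $b=n_k(\tau_1)$ and $c=n_k(\tau_2)$ satisfy
$$i\le a<b<c,\qquad\sigma_c-\sigma_a<1/i,\qquad\|x_b-p\|-\|x_a-p\|>-\eta(\sigma_b-\sigma_a),$$
as well as $\|x_a-y\|<r_{\tau_0}(y)+1/i$ and $\|x_c-y\|>r_{\tau_2}(y)-1/i$ for $y\in D_i$. Fix such a $k$. Some $\nu_i\in[a,b)$ then satisfies (8), and $\nu_i+2\le c$. By (6),
$$r_{\tau_2}(y)-\frac{M+1}{i}\le\|x_l-y\|\le r_{\tau_0}(y)+\frac{M+1}{i},\qquad a\le l\le c,\ y\in D_i.$$
Letting $i\to\infty$ and using density proves (9).

*Step 3. The contradiction.* Write $n=\nu_i$ and, for large $i$, put $g_i=j(x_{n+1}-p)/\|x_{n+1}-p\|$. Applying $g_i$ to (1) gives
$$\|x_{n+1}-p\|\le(1-(1-\rho)\alpha_n)\|x_n-p\|+\alpha_n\langle f(p)-p,g_i\rangle.$$
Together with (8) and (9), this yields
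$$\liminf_i\langle f(p)-p,g_i\rangle\ge(1-\rho)r-\eta>0.\tag{10}$$
Pass to a subsequence with $x_{n+1}\rightharpoonup z$ and $g_i\rightharpoonup g$. Then $g\ne0$. We show that $z\in\Omega$.

Under (C2), the vectors $(z_n-p)/\|x_n-p\|$ and $(T_nz_n-p)/\|x_n-p\|$ lie in $B_E$. The value of $g_i$ at their convex combination $(w_n-p)/\|x_n-p\|$ tends to $1$, so its value at each of them does too. By (10) and (P), $z_n-T_nz_n\to0$. Thus $x_{n+1}-z_n\to0$, and (Z) gives $z\in\Omega$.

Under (C3), put $l=n+1$. We have $z_l=(1-\gamma_l)x_l+\gamma_lT_lx_l$, where $\gamma_l=(1-t_l)(1-\beta_l)\theta_l$ eventually stays away from $0$ and $1$. Also
$$\|x_{l+1}-p\|-M\alpha_l\le\|z_l-p\|\le\|x_l-p\|,$$
so $\|z_l-p\|\to r$ by (9). Uniform convexity gives $x_l-T_lx_l\to0$, and again $z\in\Omega$ by (Z).

In both cases $z\in\Omega_0$. Lemma 2.2(ii), applied to $(x_{n+1}-p)/\|x_{n+1}-p\|$, shows that $r_+(z)\le r$ and $\langle z-p,g\rangle>0$. In particular $z\in Z$. On the other hand, every $y\in Z$ satisfies
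$$r=\lim_i\|x_{n+1}-y\|\ge\lim_i\langle x_{n+1}-y,g_i\rangle=r-\langle y-p,g\rangle.$$
So $\langle y-p,g\rangle\ge0$ on $Z$. Since $\sum_i2^{-i}\langle p_i-p,g\rangle=0$, this function vanishes at every $p_i$, and hence on $Z$. Taking $y=z$ gives a contradiction.

*Step 4. Identification of the limit.* We now know that $\{x_n\}$ is relatively compact and that its set $K$ of cluster points lies in $\Omega$. Thus $d(x_n,\Omega)\to0$. By (6),
$$\|x_l-x_n\|\le2d(x_n,\Omega)+M(\sigma_l-\sigma_n),\qquad l\ge n.\tag{11}$$
In particular $x_{n+1}-x_n\to0$.

Let $p\in\Omega$ now be arbitrary, and put $A(x,p)=\langle f(x)-x,j(x-p)\rangle$. The function $(x,x')\mapsto\langle f(x)-p,j(x'-p)\rangle$ is uniformly continuous on compact sets. Hence Lemma 2.5(i) gives
$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\alpha_n)^2\|x_n-p\|^2+2\alpha_n\langle f(x_n)-p,j(x_{n+1}-p)\rangle\\
&=\|x_n-p\|^2+2\alpha_nA(x_n,p)+o(\alpha_n).
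\end{aligned}\tag{12}
$$

For a convergent subsequence $\{x_{n_k}\}$, define the norm limit $X(\tau)=\lim_{k\to\mathcal U}x_{n_k(\tau)}$. By (11), $X:\mathbb R\to K$ is $M$-Lipschitz, and $X(0)=\lim x_{n_k}$. Summing (12) and using (11), we obtain for $h>0$
$$\|X(\tau+h)-p\|^2-\|X(\tau)-p\|^2\le2h\sup\{A(x,p):x\in C,\ \|x-X(\tau)\|\le2Mh\}.$$
At every point of differentiability of $X$, therefore,
$$\langle X'(\tau),j(X(\tau)-p)\rangle\le A(X(\tau),p),\qquad p\in\Omega.\tag{13}$$

Let $Y$ be the curve obtained from another convergent subsequence. Both curves take values in $\Omega$, so each can serve as the test point for the other in (13). By Lemma 2.5(ii), almost everywhere,
$$\frac12\frac{d}{d\tau}\|X-Y\|^2\le A(X,Y)+A(Y,X)\le-(1-\rho)\|X-Y\|^2.$$
Thus $\|X(0)-Y(0)\|\le e^{-(1-\rho)L}\operatorname{diam}K$ for every $L>0$. It follows that $K=\{x^*\}$ and $x_n\to x^*$. For $X\equiv x^*$, inequality (13) is (5). Adding the inequalities (5) for two solutions proves uniqueness. □

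The solvability of (5) was not assumed; it comes out of the proof. We turn to the converse.

**Theorem 3.2** *Let $E$ be infinite-dimensional. An affine method is not convergent on $E$ in each of the following situations:*

(i) *$E$ is not smooth;*

(ii) *$J$ is not weakly continuous at zero;*

(iii) *$E$ lacks property (P), and the method is a Mann method.*

*In situation (ii), a regular method fails for some continuous $T\in\mathcal Q(E)$.*

*Proof* By Remark 2.7, we assume that the rows are distinct. Fix a free ultrafilter $\mathcal U$ containing $O$. Given $\xi=(\xi_0,\dots,\xi_N)\in\mathbb R^{N+1}$, continue it as if $T$ were the identity:
$$\xi_{n+1}=L_{N,n}(\xi):=\sum_{i=0}^na_{n,i}\xi_i,\qquad n\ge N.$$
Each $L_{N,n}$ is linear. Define, with values in $[0,\infty]$,
$$\Phi_N(\xi)=\lim_{n\to\mathcal U}|L_{N,n}(\xi)|,\qquad\Psi(\xi)=\lim_{K\to\mathcal U}\Phi_K(\xi,0,\dots,0).$$
Thus $\Psi$ measures what the method still remembers after a long run of zeros. Appending zeros to $\xi$ does not change $\Psi(\xi)$.

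On $\mathbb R^{N+1}$, both functions are subadditive and absolutely homogeneous. Each is finite and continuous on a subspace and infinite elsewhere, so each is lower semicontinuous. For a Mann method, $L_{K,n}$ is a convex combination of coordinates. Hence
$$\Psi(\xi)=\Big|\sum_i\pi_i\xi_i\Big|\quad\text{for some }\pi_i\ge0\text{ with }\sum_{i=0}^\infty\pi_i\le1.\tag{14}$$
For a history $y$ and $g\in E^*$, write $g(y)=(\langle y_i,g\rangle)_i$. We apply Lemma 2.8 in three cases. In Cases 1 and 3 we take $F=\{0\}$, $R=0$, $\omega=\|\cdot\|$ and $p_k=0$.

*Case 1. $\Psi$ vanishes on all finite sequences.* We first construct unit vectors $w_k$ and functionals $g_k\in J(w_k)$ such that
$$\sum_k(1-\kappa_k)\le\tfrac12,\qquad\text{where }\kappa_k=\langle w_k,g_{k+1}\rangle.\tag{15}$$

Let $\{e_m\}_{m\ge1}$ be a normalized basic sequence, and fix a unit norming functional for each nonzero vector. Divide the segment $[e_m,e_{m+1}]$ into $K$ equal parts by points $v_0,\dots,v_K$, with norming functionals $h_0,\dots,h_K$. Put $d_i=\langle e_{m+1}-e_m,h_i\rangle\in[-2,2]$. Since $\|v_{i+1}\|\ge\|v_i\|+d_i/K$ and $\langle v_i,h_{i+1}\rangle=\|v_{i+1}\|-d_{i+1}/K$, we have
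$$0\le\|v_i\|-\langle v_i,h_{i+1}\rangle\le(d_{i+1}-d_i)/K.$$
These differences sum to at most $4/K$, and the segment stays away from $0$. For large $K$, therefore, $\sum_i(1-\langle v_i/\|v_i\|,h_{i+1}\rangle)\le2^{-m-1}$.

Listing the normalized division points of the successive segments gives (15). Every coordinate functional of the basic sequence vanishes on $w_k$ for large $k$. So no subsequence of $\{w_k\}$ has a nonzero weak limit, and $G_k=E\times\mathbb Rw_k$ satisfies (R3).

Put $\delta_1=1/2$ and $\delta_{k+1}=\kappa_k\delta_k$. By (15), $\delta_k\ge\delta:=1/4$. Define $H_k$ by the condition $\Phi_N(g_k(y))>\delta_k$, where $N$ is the length of $y$. The history $(w_1)$, with $V_0=\mathbb Rw_1$, lies in $H_1$ because $\Phi_0(1)=1$.

Extend a strict history $y\in H_k$ of length $N$ to a history $\tilde y$ of length $K$ by the steps $y_{n+1}=\langle x_n,g_k\rangle w_k$, with $V_{n+1}=\mathbb Rw_k$. These steps preserve the value of $g_k$. Hence
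$$\langle x_n,g_k\rangle=L_{N,n}(g_k(y))\quad(N\le n\le K),\qquad\Phi_K(g_k(\tilde y))=\Phi_N(g_k(y)).$$
For large $K$, some $n\in O\cap[N,K]$ thus has $\|x_n\|>\delta$.

The functional $h=g_{k+1}-\kappa_kg_k$ vanishes at $w_k$, so $\Phi_K(h(\tilde y))\to\Psi(h(y))=0$ along $\mathcal U$. For suitable large $K$, it follows that
$$\Phi_K(g_{k+1}(\tilde y))\ge\kappa_k\Phi_N(g_k(y))-\Phi_K(h(\tilde y))>\delta_{k+1}.$$
This proves (R2).

*Case 2. $\Psi\not\equiv0$ and (i) holds.* Take a unit vector $w$ and distinct $g_+,g_-\in J(w)$. Put
$$h=\tfrac12(g_+-g_-),\quad F=\mathbb Rw,\quad Rx=\tfrac12\langle x,g_++g_-\rangle w,\quad\omega(x)=|\langle x,h\rangle|.$$
Then (4) holds, because its left side equals $\max_\pm|\langle x-p,g_\pm\rangle|$. Choose $u$ with $\langle u,h\rangle=1$, and let all $V_i=\operatorname{span}\{u,w\}$.

For some length, $\Psi(h(y))=0$ defines a proper subspace of the histories. So there are $\delta>0$ and a strict history with $\Psi(h(y))>\delta$. Define every $H_k$ by this inequality. Let $G_k=E\times F$, and choose any $\{p_k\}$ as in Lemma 2.8. Conditions (R1) and (R3) hold.

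Given a strict $y\in H_k$, apply steps with $P=R$. They append zeros to $h(y)$, so we reach a length $K$ with $\Phi_K(h(y))>\delta$. Choose $n\in O$, $n>K$, with $|L_{K,n}(h(y))|>\delta$. Continue to length $n$ in two ways, using throughout either $P_+$ or $P_-$, where $P_\pm x=\langle x,g_\pm\rangle w$. The resulting points satisfy $\langle x_n^\pm,g_\pm\rangle=L_{K,n}(g_\pm(y))$. Since $g_+$ and $g_-$ agree on $F$,
$$\|x_n^+-p_k\|+\|x_n^--p_k\|\ge2|L_{K,n}(h(y))|>2\delta.$$
One continuation therefore has $\|x_n-p_k\|>\delta$. All new entries lie in $F$, so $\Psi(h(y))$ is unchanged. This proves (R2).

*Case 3. $\Psi\not\equiv0$ and (ii) or (iii) holds.* After passing to a subsequence, there are $u\in E$, unit functionals $g_l$ and nonzero $v_l,v_l'\in B_E$ such that
$$\inf_l\langle u,g_l\rangle>0,\qquad\langle v_l,g_l\rangle\to1,\qquad\langle v_l',g_l\rangle\to1,$$
and one of the following holds:

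(a) $v_l'=v_l$, $\|v_l\|=1$ and $v_l\rightharpoonup0$;

(b) the method is a Mann method, $v_l'=v_l$, and no subsequence of $\{v_l\}$ has a nonzero weak limit;

(c) the method is a Mann method and $\|v_l-v_l'\|\ge\varepsilon>0$.

Here (ii) gives (a), and (iii) gives (b) or (c). Let $g$ be a weak* cluster point of $\{g_l\}$, so that $\langle u,g\rangle>0$. As in Case 2, there are $\delta>0$ and a strict history, with all $V_i=\mathbb Ru$, such that $\Psi(g(y))>\delta$. Define every $H_k$ by this inequality.

Let $y\in H_k$ be strict. Append zeros up to a length $K$ with $\Phi_K(g(y))>\delta$. In (b) and (c), also take $K$ so large that
$$\|y_0\|\sum_{i>K}\pi_i<\Psi(g(y))-\delta.\tag{16}$$
Choose $n\in O$, $n>K$, with $|L_{K,n}(g(y))|>\delta$. For a given $l$, extend $y$ to a history $\tilde y$ of length $n$ by
$$y_{i+1}=\langle x_i,g_l\rangle v,\qquad K\le i<n,\tag{17}$$
where at each step $v\in\{v_l,v_l'\}$ is chosen to maximize $\|x_i-y_{i+1}\|$. Take $V_{i+1}=\mathbb Rv$ for these steps, and $\mathbb Rv_l$ for the preceding zero steps.

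Let $l\to\infty$ along a subsequence on which $g_l(y)\to g(y)$. Induction on $i$ gives $\langle x_i,g_l\rangle\to L_{K,i}(g(y))$ for $K\le i\le n$. So $\|x_n\|>\delta$ for large $l$.

We check that $\Psi(g(\tilde y))>\delta$ for large $l$. In (a), the new entries of $g(\tilde y)$ tend to zero, and $\Psi$ is lower semicontinuous. In (b) and (c), all entries of $\tilde y$ have norm at most $\|y_0\|$, so (14) and (16) apply. Fix such an $l\ge k$.

In (a) and (b), the new moves lie in $G_k=E\times\bigcup_{l\ge k}\mathbb Rv_l$. These sets satisfy (R3), since $\|v_l\|\to1$ and no subsequence has a nonzero weak limit. In (c), the choice of $v$ in (17) gives
$$2\|x_i-y_{i+1}\|\ge\varepsilon|\langle x_i,g_l\rangle|\ge\varepsilon\|y_{i+1}\|.$$
So all new moves lie in $G_k=\{(x,x'):\|x\|\le(1+2/\varepsilon)\|x-x'\|\}$, which also satisfies (R3). Lemma 2.8 now applies in every case.

*Continuity.* Suppose that (ii) holds and the method is regular. Use the infinite history from Case 1 or Case 3(a). In the latter, first arrange by Lemma 2.5(iii) that $u,v_1,v_2,\dots$ is basic.

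In both cases the $y_i$ lie in the span of a basic sequence, and each coordinate functional vanishes on all but finitely many $y_i$. By regularity, each coordinate of $x_n$ tends to zero. So $0$ is the only possible strong cluster point of the distinct nonzero points $x_n$. Choose pairwise disjoint closed balls about the $x_n$, with positive radii $\varepsilon_n\to0$ and $\varepsilon_n<\|x_n\|-\|y_{n+1}\|$. Define
$$Tx=\Big(1-\frac{\|x-x_n\|}{\varepsilon_n}\Big)y_{n+1}$$
on the $n$th ball, and $Tx=0$ elsewhere. Then $\|Tx\|<\|x\|$ for $x\ne0$. The balls are locally finite in $E\setminus\{0\}$, so $T$ is continuous.

On each ball, $\|x-Tx\|$ is bounded below by a positive constant. Hence, if $z_i\rightharpoonup z$ and $z_i-Tz_i\to0$, every coordinate of $Tz_i$ is eventually zero. This gives $z=0$. Thus $T\in\mathcal Q(E)$, and $T$ generates the same orbit. □

Combining the two theorems gives the characterization.

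**Theorem 3.3** *For an infinite-dimensional real Banach space $E$, the following are equivalent.*

(a) *$E$ is smooth and has property (P).*

(b) *Rule (1) with $T_n=T$ converges strongly to a fixed point for all $C$, all $T\in\mathcal Q(C)$, all contractions $f$, all $x_1\in C$, and all parameters satisfying (C1) and (C2).*

(c) *Some Mann method is convergent on $E$.*

*Proof* Theorem 3.1 gives (a)⇒(b). For (b)⇒(c), fix the parameters and take $C=E$ and $f\equiv x_1$. Parts (i) and (iii) of Theorem 3.2 give (c)⇒(a). □

**Corollary 3.4** *For an infinite-dimensional uniformly convex Banach space $E$, the following are equivalent.*

(a) *$E$ is smooth and $J$ is weakly continuous at zero.*

(b) *Statement (b) of Theorem 3.3 holds with (C2) replaced by $\theta_n=1$ and (C3).*

(c) *Some affine method is convergent on $E$.*

*If the norm is uniformly Gâteaux differentiable, in particular if $E$ is $q$-uniformly smooth, these statements are equivalent to Opial's property.*

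*Proof* Argue as above, using Lemma 2.3 and parts (i) and (ii) of Theorem 3.2. □

## 4 Application

### 4.1 The explicit rule in $\ell_p$ and $L_p$

**Theorem 4.1** *Let $1<p<\infty$. Theorem 3.1 applies in $\ell_p$. If $p\ne2$, no affine method is convergent on $L_p[0,1]$, and every regular affine method fails there for some continuous mapping in $\mathcal Q(L_p[0,1])$.*

*Proof* In $\ell_p$, a unit vector $x$ has $j(x)=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. So $j$ is weakly continuous at zero, and Lemma 2.3 gives (P).

In $L_p[0,1]$ we use oscillating functions, as in [17]. Let $\varphi$ be 1-periodic, equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. Then $\varphi(k\,\cdot)\rightharpoonup0$, whereas $j(\varphi(k\,\cdot))$ converges weakly to the nonzero constant $\|\varphi\|_p^{2-p}(2^{p-1}-2)/3$. Apply Theorem 3.2(ii). □

Theorem 3 of [21] asserts strong convergence of a Halpern-type scheme for demiclosed quasi-nonexpansive mappings in uniformly convex spaces. For a single mapping that scheme is an affine method, so the assertion needs a further hypothesis.

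### 4.2 The explicit rule for a countable family of demicontractive mappings

In a $q$-uniformly smooth space, put $j_q(x)=\|x\|^{q-2}j(x)$, with $j_q(0)=0$. By [22], there is $c_q>0$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q.\tag{18}$$
For $\lambda>0$, a mapping $T$ is *$\lambda$-demicontractive* if
$$\langle x-Tx,j_q(x-p)\rangle\ge\lambda\|x-Tx\|^q,\qquad x\in C,\ p\in F(T).$$
This is the strict pseudo-contraction inequality, required only when one point is fixed.

**Theorem 4.2** *Let $E$ be uniformly convex and $q$-uniformly smooth with Opial's property. Let $W_k:C\to C$ be $\lambda_k$-demicontractive with $I-W_k$ demiclosed at zero, and let $\Omega=\bigcap_kF(W_k)\ne\emptyset$. Put*
$$U_k=(1-\delta_k)I+\delta_kW_k,\qquad\delta_k=\min\{1,(q\lambda_k/c_q)^{1/(q-1)}\},\qquad T_n=\sum_{k=1}^n\mu_n^kU_k,$$
*where $\mu_n^k\ge0$, $\sum_k\mu_n^k=1$, and $\liminf_n\mu_n^k>0$ for every $k$. Under (C1) and either (C2) or (C3), rule (1) converges strongly to the solution of (5), for every contraction $f$ and every $x_1\in C$.*

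*Proof* By (18), each $U_k$ is quasi-nonexpansive with $F(U_k)=F(W_k)$. So $T_n$ does not increase distances to points of $\Omega$.

Let $n_i\to\infty$, $v_i\rightharpoonup v$ and $v_i-T_{n_i}v_i\to0$, and fix $p\in\Omega$. Unless $v=p$, we may assume $\|v_i-p\|\to r>0$. If $g_i$ is the unit functional norming $v_i-p$, then $\langle T_{n_i}v_i-p,g_i\rangle\to r$. Since $\liminf_n\mu_n^k>0$, also $\langle U_kv_i-p,g_i\rangle\to r$ for each $k$. Uniform convexity gives $v_i-U_kv_i\to0$, so $v\in F(W_k)$ for each $k$.

This proves (Z) and shows that $\bigcap_nF(T_n)=\Omega$. Apply Lemma 2.3 and Theorem 3.1. □

## 5 Examples

**Example 5.1** Inequality (2) can fail in the setting of Theorem 3.1. Let $E=\mathbb R^2\times\ell_2$ with
$$\|(s,t,y)\|^2=s^2+D,\qquad D=(t^4+\|y\|_2^4)^{1/2}.$$
This space is uniformly convex and uniformly smooth, and
$$j(s,t,y)=(s,\ t^3/D,\ \|y\|_2^2\,y/D),$$
where the last two entries are zero when $D=0$. So $j$ is weakly continuous at zero, and $E$ has (P).

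Let $w=(1,1,0)$, and let $R(s,t,y)=\frac12(s+t)w$, a projection of norm one. Put $v_n=(1,1,e_n)$, where $\{e_n\}$ is the standard basis of $\ell_2$. Define $Tv_n=(1-1/n)v_n+w/n$, and $T=R$ elsewhere. Then $T\in\mathcal Q(E)$, $F(T)=\mathbb Rw$, and $v_n-Tv_n\to0$. For $f\equiv(1,-1,0)$, the solution of (5) is $x^*=0$. However,
$$\langle f(x^*)-x^*,j(v_n-x^*)\rangle=1-2^{-1/2}>0.$$

**Example 5.2** A smooth space with (P) need not be uniformly convex. Renorm $\ell_2$ with the unit ball $\{\phi\le1\}$, where
$$\phi(x)=\|x\|_2^2+\sum_mm\,(|x_m|-3/4)_+^2.$$
The norm is smooth because $\phi$ is $C^1$. The points $\frac34e_m\pm\frac12e_1$, $m>1$, lie in the ball, and the norms of their midpoints tend to $1$. So the norm is not uniformly convex.

Take $g_k$ as in Definition 2.1, attaining its norm at the unit vector $w_k$. At most one coordinate of $w_k$, say the $m_k$th, exceeds $3/4$ in modulus. Thus
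$$g_k=\frac{2w_k+\lambda_ke_{m_k}}{D_k},\qquad|\lambda_k|\le\frac{m_k}2,\qquad\max\{1,\tfrac34|\lambda_k|\}\le D_k\le2+|\lambda_k|,$$
where $D_k=\langle w_k,\nabla\phi(w_k)\rangle$, and $\lambda_k=0$ if there is no such coordinate.

If $D_k\to\infty$ or $w_k\rightharpoonup0$ along a subsequence, then $g_k\rightharpoonup0$ along it, which is excluded. Convexity of $\phi-\|\cdot\|_2^2$ gives
$$\|v-w_k\|_2^2\le D_k(1-\langle v,g_k\rangle),\qquad v\in B_E.$$
Property (P) follows.

## 6 Conclusion

For demiclosed quasi-nonexpansive mappings in an infinite-dimensional Banach space, a convergent Mann method exists exactly when the space is smooth and has property (P). The averaged viscosity explicit rule is then such a method. We add four remarks on scope.

1. Among the infinite-dimensional uniformly convex and $q$-uniformly smooth spaces considered in [8], the rule of [5] converges for all of $\mathcal Q(C)$ exactly in those with Opial's property. The negative results do not affect convergence theorems for nonexpansive mappings in $L_p$.
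2. Under Opial's property, Theorem 4.2 treats countable families without continuity, the AKTT-condition of [8], or a common lower bound for the constants $\lambda_k$.
3. Theorem 3.2 concerns prescribed coefficients. It does not cover adaptive weights, averaging in $E^*$, or projection methods such as [23]. Infinite dimension is needed, since the iterates of $(I+T)/2$ converge in every finite-dimensional strictly convex space.
4. We have not determined whether a convergent affine method with negative coefficients forces the whole of (P) when $E$ is not uniformly convex. It does force smoothness and weak continuity of $J$ at zero.

## References

1. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
2. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
3. Xu, H.-K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
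4. Ke, Y., Ma, C.: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
5. Marino, G., Scardamaglia, B., Zaccone, R.: A general viscosity explicit midpoint rule for quasi-nonexpansive mappings. J. Nonlinear Convex Anal. **18**, 137–148 (2017)
6. Maingé, P.-E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)
7. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
8. Khuangsatung, W., Sunthrayuth, P.: The generalized viscosity explicit rules for a family of strictly pseudo-contractive mappings in a $q$-uniformly smooth Banach space. J. Inequal. Appl. (2018)
9. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
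10. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
11. Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
12. Lee, J., Woo, S., Ryu, E.K.: M-duality in fixed-point problems for general normed spaces. arXiv:2609.08151 (2026)
13. Benaïm, M.: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Lecture Notes in Math., vol. 1709, pp. 1–68. Springer, Berlin (1999)
14. Bénilan, Ph.: Équations d'évolution dans un espace de Banach quelconque et applications. Thèse, Orsay (1972)
15. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
17. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
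18. Gossez, J.-P., Lami Dozo, E.: Some geometric properties related to the fixed point theory for nonexpansive mappings. Pac. J. Math. **40**, 565–573 (1972)
19. Chidume, C.: Geometric Properties of Banach Spaces and Nonlinear Iterations. Springer, London (2009)
20. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory. Springer, New York (2011)
21. Dogan, K., Karakaya, V.: On some strong convergence results of a new Halpern-type iterative process for quasi-nonexpansive mappings and accretive operators in Banach spaces. arXiv:1502.06240 (2015)
22. Xu, H.-K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
23. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
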